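# The Price of Guaranteed Statistical Parity in Differentially Private Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many predictions of a binary classifier must be changed if the decisions issued to a cohort have to satisfy statistical parity on every run, while each person's data stay private from everyone else. For two groups of equal size, we determine the answer up to an additive error of order $\sqrt{(g+1)\log n/n}$, uniformly in the privacy parameter $\delta$. Here $n$ is the cohort size and $g$ is the permitted difference between the numbers of people accepted. Above an explicit threshold $g^*\approx\log(1/\delta)/\varepsilon$, privacy is asymptotically free. Below it, a constant fraction of the predictions must be changed, and we give that fraction exactly. For small $\delta$, we also find the limiting cost for every data distribution and every ratio of group sizes. One algorithm attains all of these bounds.

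## I. Introduction

An institution that decides on a cohort of applicants may be held to two requirements. The decisions should not disclose the applicants' data, which is formalized by differential privacy (DP) [2]. They should also accept the demographic groups at nearly equal rates, which is statistical parity.

Ghoukasian and Asoodeh [1] combine the two by post-processing. Building on [3], they privately estimate the acceptance rates $\alpha$ and $\beta$ of two group-specific classifiers, and flip predictions at random to equalize these rates. Their cost is the sum over the groups of the fraction of changed predictions, and it approaches the non-private optimum $|\alpha-\beta|$.

That guarantee concerns population rates and may fail with small probability. An auditor, however, counts the people who were actually accepted, and independent flips leave a discrepancy of order $\sqrt n$ people. Can parity be guaranteed for the decisions themselves, on every run? The authors of [1] allow $\delta>0$ because of the impossibility results in [4], [5], although their post-processing step spends no $\delta$. We show that $\delta$ can pay for such a guarantee, and we compute the exchange rate between $\delta$, the parity gap, and the number of changed predictions. Since a person's decision must depend on their own data, the appropriate notion of privacy is joint DP [6].

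Other private fair learning methods [7]–[10] also control the disparity of the learned predictor, with high probability or in expectation. Khalili et al. [11] equalize selection probabilities, and Cano et al. [12] enforce fairness on every run without privacy.

The closest results come from private allocation. Hsu et al. [13] and Huang and Zhu [14] bound the supply needed for near-optimal jointly private allocations. Muñoz Medina et al. [15] use truncated noise [16] to satisfy private linear constraints with probability one, under ordinary DP. These results give the order of the slack that privacy requires. They do not determine what is achievable when the slack is smaller. Table I summarizes the comparison.

**Table I. Constraints under privacy**

| Reference | Constrains the realized output | With probability one | Matching lower bound |
|---|---|---|---|
| [1], [8], [9] | ✗ | ✗ | — |
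| [14] | ✓ | ✗ | up to logarithms |
| [15] | ✓ | ✓ | up to logarithms |
| This paper | ✓ | ✓ | up to an additive $o(1)$ |

Our contributions are the following.

- We give a post-processing method that combines random flips, a noisy audit of the realized gap, and a small reserve of decisions that absorbs this gap (Algorithm 1, Proposition 1).
- For equal groups, we find the minimax cost of guaranteed parity for all $\varepsilon$, $\delta$ and $g$, with a finite-sample error term (Theorem 2). The lower bound holds for every jointly private mechanism.
- For arbitrary group sizes and vanishing $\delta$, we find the optimal limiting cost for each distribution (Theorem 3). The optimal rule may randomize the minority and leave the majority alone. Also, a less fair base classifier permits a tighter guarantee at no extra cost (Proposition 4).

## II. Notation and Basic Definitions

A cohort is a dataset $D=(X_i,A_i)_{i=1}^n$ with $A_i\in\{0,1\}$. Let $I_a=\{i:A_i=a\}$, $n_a=|I_a|\ge1$ and $n_*=\min(n_0,n_1)$. We are given non-constant classifiers $h_0^*,h_1^*:\mathcal X\to\{0,1\}$, trained on other data. The prediction for person $i$ is $y_i=h^*_{A_i}(X_i)$, and $\bar\alpha,\bar\beta$ are the averages of $y_i$ over $I_0,I_1$.

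A mechanism maps $D$ to random decisions $\hat y\in\{0,1\}^n$. Their signed gap and their cost are
$$G(\hat y)=\frac1{n_0}\sum_{i\in I_0}\hat y_i-\frac1{n_1}\sum_{i\in I_1}\hat y_i,\qquad \mathrm{err}=\sum_{a=0}^1\frac1{n_a}\sum_{i\in I_a}\mathbb 1[\hat y_i\ne y_i].$$
Logarithms are natural, and $\tau=\tanh(\varepsilon/2)=(e^\varepsilon-1)/(e^\varepsilon+1)$.

**Definition 1** (Joint DP [6]). A mechanism is $(\varepsilon,\delta)$-JDP if, for every $i$, all $D,D'$ differing only in $X_i$, and every set $S$,
$$\mathbb P_D(\hat y_{-i}\in S)\le e^\varepsilon\,\mathbb P_{D'}(\hat y_{-i}\in S)+\delta,$$
where $\hat y_{-i}$ omits the decision of person $i$.

As in [1], the group sizes are public, so replacing a single record leaves its group unchanged. We do not address hiding the group sizes.

**Definition 2** (Realized parity). A mechanism satisfies $(\gamma,\eta)$-parity if $\mathbb P_D(|G(\hat y)|>\gamma)\le\eta$ for every $D$.

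Decisions with $|G(\hat y)|\le\gamma$ have $\mathrm{err}\ge|\bar\alpha-\bar\beta|-\gamma$. This is [1, Proposition 1] for the empirical distribution. We therefore compare costs with $|\bar\alpha-\bar\beta|$.

## III. Main Results

A *flip rule* $\pi$ specifies the probability $\pi_a(b|y)$ of giving decision $b$ to a member of group $a$ with prediction $y$. Given rates $(\alpha,\beta)$, let $p_0$ and $p_1$ be the Bernoulli laws with these means. The acceptance rates and the cost of $\pi$ are
$$r_a=\sum_y p_a(y)\pi_a(1|y),\qquad c(\pi;\alpha,\beta)=\sum_{a,y}p_a(y)\pi_a(1-y|y).$$
We call $\pi$ *balanced* at $(\alpha,\beta)$ if $r_0=r_1$.

**Definition 3.** An $(\varepsilon,\delta,\gamma,\eta)$-*plan* for $(\alpha,\beta)$ is a balanced flip rule $\pi$ together with a real random variable $Z$, subject to two conditions:

1. $\mathbb P(|Z|>\gamma)\le\eta$.
2. For each $a$, the map $y\mapsto(-1)^az/n_a-Z$ is $(\varepsilon,\delta)$-DP on $\{0,1\}$, where $z\sim\pi_a(\cdot|y)$ is independent of $Z$.

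A person is thus protected both by their own flip and by the noise $Z$. Algorithm 1 makes $Z$ the final gap.

> **Algorithm 1: Private decisions with guaranteed parity**
>
> **Input:** Cohort $D$, parameters $\varepsilon_0$ and $\zeta$, and a plan for each point of the grid $\{0,\frac1{n_0},\dots,1\}\times\{0,\frac1{n_1},\dots,1\}$.
>
> 1. Add $\mathrm{Lap}(\frac1{n_0\varepsilon_0})$ noise to $\bar\alpha$ and independent $\mathrm{Lap}(\frac1{n_1\varepsilon_0})$ noise to $\bar\beta$. Round to the nearest grid point $(\tilde\alpha,\tilde\beta)$, and let $(\pi,Z)$ be its plan.
> 2. Put each person in the reserve $\mathcal R$ independently with probability $\zeta$. Set $z_i=0$ for $i\in\mathcal R$, and draw $z_i\sim\pi_{A_i}(\cdot|y_i)$ independently otherwise.
> 3. Draw $Z$ and compute $W=G(z)-Z$. Let $a=1$ if $W\ge0$, and $a=0$ otherwise. Let $k$ be the integer nearest to $n_a|W|$.
> 4. If $|\mathcal R\cap I_a|\ge k$, set $z_i=1$ for $k$ uniformly chosen members of $\mathcal R\cap I_a$ and return $z$. Otherwise, reject everyone.

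Step 1 is taken from [1], and coordination through a private signal $W$ is the billboard idea of [13]. The flips strengthen the privacy of $W$ much as subsampling would [19].

**Proposition 1.** Run Algorithm 1 with $(\varepsilon_1,\delta,\gamma,\eta)$-plans and
$$\zeta=\min\Big\{1,\ \gamma+3\sqrt{\frac{\log n}{n_*}}+\frac{4\log n}{n_*\varepsilon_0}\Big\}.$$

- (Privacy) The algorithm is $(\varepsilon_0+\varepsilon_1,\delta)$-JDP.
- (Fairness) It satisfies $(\gamma+\frac1{2n_*},\eta)$-parity. If $n_0=n_1$ and $n_0Z$ is always an integer, it satisfies $(\gamma,\eta)$-parity.
- (Utility) For every $D$, $\mathbb E[\mathrm{err}]\le\mathbb E[c(\pi;\tilde\alpha,\tilde\beta)]+O(\zeta+\eta)$, with an absolute constant.

### A. Groups of Equal Size

Let $n_0=n_1=n/2$. We require the numbers accepted in the two groups to differ by at most $g$ with probability one, which is $(2g/n,0)$-parity. Define
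$$\mathcal E_n(\varepsilon,\delta,g)=\inf\ \sup_D\ \big(\mathbb E_D[\mathrm{err}]-|\bar\alpha-\bar\beta|\big),$$
where the infimum is over all $(\varepsilon,\delta)$-JDP mechanisms that meet this requirement.

**Theorem 2.** Let $\varepsilon>0$, $\delta\in[0,1)$, and let $g\ge0$ be an integer. Let $q>1$ solve
$$q^{g+1}+q^g=2+\frac{e^\varepsilon-1}{\delta},$$
and put
$$\Phi(\varepsilon,\delta,g)=\Big(1-\frac{e^\varepsilon-1}{e^\varepsilon+1}\cdot\frac{q+1}{q-1}\Big)_+,$$
reading $\frac{q+1}{q-1}$ as $1$ when $\delta=0$. Then, for an absolute constant $C$ and every even $n$,
$$\big|\mathcal E_n(\varepsilon,\delta,g)-\Phi(\varepsilon,\delta,g)\big|\le\frac C\tau\sqrt{\frac{(g+1)\log n}{n}}.$$
Algorithm 1 attains the upper bound. The lower bound already holds on average over independent uniform predictions, that is, for a base classifier with perfect population parity.

The price $\Phi$ vanishes exactly when $q\le e^\varepsilon$, or equivalently when
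$$g\ge g^*:=\frac1\varepsilon\log\frac{e^\varepsilon-1+2\delta}{(e^\varepsilon+1)\delta}.$$
The number $g^*$ is the known radius of the truncated geometric mechanism [17]. A discrepancy of $\lceil g^*\rceil$ people can therefore be guaranteed at vanishing extra cost, however large the cohort. For $g<g^*$, it is optimal to apply randomized response [18] with flip probability $\Phi/2$, and then to use geometric noise that decays faster than $\varepsilon$-DP would normally allow.

One might hope to do better by randomizing only in the rare runs where the gap is near its limit. The lower bound rules this out. The other $n-1$ people can see how often their own predictions were flipped, and can adapt their attack to that rate. Our proof builds this adaptive attack and sums its correlations with the hidden predictions, in the spirit of fingerprinting arguments [20].

### B. Arbitrary Groups and Distributions

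Now let the $X_i$ be independent, with law $\mu_a^X$ in group $a$. Put $\alpha=\mathbb P_{\mu_0^X}(h_0^*(X)=1)$ and $\beta=\mathbb P_{\mu_1^X}(h_1^*(X)=1)$. We also allow a failure probability $\eta$.

Let $\varphi(x)=1/(e^{1/x}-1)$ with $\varphi(0)=0$. This function is continuous and increasing. Define $V(\alpha,\beta;\varepsilon,x_0,x_1)$ as the minimum of $c(\pi;\alpha,\beta)$ over all $t\in[-1,1]$ and all balanced $\pi$ such that, for all $a,b,y,y'\in\{0,1\}$,
$$\pi_a(b|y)-e^\varepsilon\pi_a(b|y')\le(e^\varepsilon-1)\varphi(\sigma_{a,b}),\qquad \sigma_{a,b}=\big(1-(-1)^{a+b}t\big)x_a.\tag{1}$$
For fixed $t$ this is a linear program in four variables. The parameter $t$ places the typical gap at $t\gamma$, which divides the permitted window between the two tails of the noise.

**Theorem 3.** Fix $\varepsilon>0$ and the distributions. Let $n\to\infty$ with $n_0/n\to\theta\in(0,1)$, $\frac1{2n_*}\le\gamma\to0$, $0<\delta+\eta\to0$, and
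$$\frac{n_a\gamma}{\log(1/(\delta+\eta))}\to x_a\in[0,\infty),\qquad a=0,1.$$

- (Lower bound) Every sequence of $(\varepsilon,\delta)$-JDP mechanisms with $(\gamma,\eta)$-parity satisfies $\liminf\mathbb E[\mathrm{err}]\ge V(\alpha,\beta;\varepsilon,x_0,x_1)$, even if the mechanisms know the distributions.
- (Upper bound) With suitable plans that do not depend on the distributions, Algorithm 1 meets both requirements and has $\mathbb E[\mathrm{err}]\to V(\alpha,\beta;\varepsilon,x_0,x_1)$.

In this limit, a probability of privacy failure and a probability of fairness failure are interchangeable. The next result solves the program in two cases.

**Proposition 4.**

- (Unequal groups) Let $\rho(x)=\big(\frac1{e^\varepsilon+1}-\tau\varphi(x)\big)_+$. Then $V(\frac12,\frac12;\varepsilon,x_0,x_1)=\rho(x_0)+\rho(x_1)$. It is attained by flipping the predictions in group $a$ with probability $\rho(x_a)$.
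- (Unfair base classifiers) Let $0<\beta\le\alpha<1$ and $\Delta=\alpha-\beta$. Then $V(\alpha,\beta;\varepsilon,x,x)=\Delta$ if and only if
$$x\ge x^*(\Delta):=\frac12\left[\frac1{\log\big(e^\varepsilon+(e^\varepsilon-1)\Delta\big)}+\frac1{\varepsilon-\log\big(1-(e^\varepsilon-1)\Delta\big)}\right],$$
where the second term is $0$ when $(e^\varepsilon-1)\Delta\ge1$.

We have $\rho(x)=0$ exactly when $x\ge1/\varepsilon$. So if $x_0<1/\varepsilon\le x_1$, the optimal rule in the first part places the whole cost on the smaller group.

In the second part, $x^*(0)=1/\varepsilon$ and $x^*$ is strictly decreasing, because the flips needed for fairness also provide privacy. The rule that attains this threshold accepts both groups at rate $\alpha/(1+\Delta)$. In general this differs from the midpoint $(\alpha+\beta)/2$ used in [1].

## IV. Numerical Illustration

Table II evaluates the formula of Theorem 2. The entries are large-cohort limits, and no experiments on data were run. We have not optimized $C$, so the lower bound says little about small cohorts.

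**Table II. The price $\Phi(\varepsilon,10^{-5},g)$**

| $g$ | 0 | 2 | 3 | 4 | 5 | 8 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|
| $\varepsilon=1$ | 0.538 | 0.521 | 0.490 | 0.445 | 0.391 | 0.198 | 0.055 | 0 |
| $\varepsilon=3$ | 0.095 | 0.080 | 0.044 | 0 | 0 | 0 | 0 | 0 |

At $\varepsilon=1$, a guaranteed discrepancy of at most eleven people is asymptotically free. Tightening it to five can force changes to almost a fifth of all predictions. In Proposition 4 with $\varepsilon=3$, an initial disparity of $\Delta=0.2$ lowers the threshold from $x^*(0)\approx0.333$ to $x^*(0.2)\approx0.158$.

## References

[1] H. Ghoukasian and S. Asoodeh. Differentially private fair binary classifications. arXiv:2402.15603, 2024.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[3] H. Zhao and G. Gordon. Inherent tradeoffs in learning fair representations. *JMLR*, 2022.

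[4] R. Cummings, V. Gupta, D. Kimpara, and J. Morgenstern. On the compatibility of privacy and fairness. *UMAP Adjunct*, 2019.

[5] S. Agarwal. Trade-offs between fairness, interpretability, and privacy in machine learning. Master's thesis, University of Waterloo, 2020.

[6] M. Kearns, M. Pai, A. Roth, and J. Ullman. Mechanism design in large games: Incentives and privacy. *ITCS*, 2014.

[7] M. Jagielski et al. Differentially private fair learning. *ICML*, 2019.

[8] R. Xian, Q. Li, G. Kamath, and H. Zhao. Differentially private post-processing for fair regression. arXiv:2405.04034, 2024.

[9] L. Say, C. Denis, and R. Pinot. Fairness meets privacy: Integrating differential privacy and demographic parity in multi-class classification. arXiv:2511.18876, 2025.

[10] G. Xue and Y. Yu. Federated fairness-aware classification under differential privacy. arXiv:2603.24392, 2026.

[11] M. Khalili, X. Zhang, M. Abroshan, and S. Sojoudi. Improving fairness and privacy in selection problems. *AAAI*, 2021.

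[12] F. Cano, T. Henzinger, B. Könighofer, K. Kueffner, and K. Mallik. Fairness shields: Safeguarding against biased decision makers. *AAAI*, 2025.

[13] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu. Private matchings and allocations. *STOC*, 2014.

[14] Z. Huang and X. Zhu. Near optimal jointly private packing algorithms via dual multiplicative weight update. *SODA*, 2018.

[15] A. Muñoz Medina, U. Syed, S. Vassilvitskii, and E. Vitercik. Private optimization without constraint violations. *AISTATS*, 2021.

[16] Q. Geng, W. Ding, R. Guo, and S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. *AISTATS*, 2020.

[17] D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam. Differentially private partition selection. *PoPETs*, 2022.

[18] S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.

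[19] B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*, 2018.

[20] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

## Appendix

We use two elementary facts throughout.

*Testing.* Suppose the $X_i$ are independent and $f_i\in[0,1]$ is a function of $(X_{-i},\hat y_{-i})$. Fix $X_{-i}$, apply Definition 1, and integrate. For values $y,y'$ of positive probability this gives
$$\mathbb E[f_i\mid y_i=y]\le e^\varepsilon\,\mathbb E[f_i\mid y_i=y']+\delta.\tag{2}$$

*Rebalancing.* Any flip rule can be balanced by mixing the rule of the group with the higher acceptance rate with constant rejection. This raises the cost by at most $|r_0-r_1|$. It preserves both (1) and the privacy condition in Definition 3, since these conditions are convex and hold for constant rules.

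### Proof of Proposition 1

*Privacy.* Changing $X_i$ affects only one of $\bar\alpha,\bar\beta$, so Step 1 is $\varepsilon_0$-DP. Given its output, the law of $(\mathcal R,z_{-i})$ does not depend on $X_i$. Condition on these variables too. If $i\in\mathcal R$, then $W$ does not depend on $X_i$. Otherwise $W$ is a constant plus $(-1)^{A_i}z_i/n_{A_i}-Z$, which is $(\varepsilon_1,\delta)$-DP.

By adaptive composition, $(\tilde\alpha,\tilde\beta,\mathcal R,z_{-i},W)$ is $(\varepsilon_0+\varepsilon_1,\delta)$-DP in $X_i$. The vector $\hat y_{-i}$ is computed from this tuple and fresh randomness.

*Fairness.* If everyone is rejected, the gap is zero. Otherwise it equals $Z+W+(-1)^ak/n_a$. This is within $1/(2n_*)$ of $Z$, and it equals $Z$ when $n_aW$ is an integer.

*Utility.* Since $\mathrm{err}\le2$, we may assume $\zeta<1$. Put $s=\sqrt{\log n/n_*}$ and $\tilde\Delta=|\tilde\alpha-\bar\alpha|+|\tilde\beta-\bar\beta|$. The point $(\bar\alpha,\bar\beta)$ lies on the grid, so rounding at most doubles each Laplace error. Hence
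$$\mathbb E[\tilde\Delta]\le\frac4{n_*\varepsilon_0},\qquad\mathbb P\Big(\tilde\Delta>\frac{4\log n}{n_*\varepsilon_0}\Big)\le\frac2n.\tag{3}$$
Given Step 1, the $z_i$ are independent, and balance gives $|\mathbb E\,G(z)|\le\tilde\Delta$. By Hoeffding's inequality, $|G(z)|\le\tilde\Delta+s$ except with probability $2/n$. Likewise $|\mathcal R\cap I_a|\ge n_a(\zeta-s)$ for both groups, except with probability $2/n^2$.

Outside an event of probability $\eta+5/n$, we therefore have
$$k\le n_a(|W|+s)\le n_a(\zeta-s)\le|\mathcal R\cap I_a|,$$
and everyone outside the reserve receives $z_i$. Thus $\mathbb E[\mathrm{err}]\le\mathbb E[c(\pi;\bar\alpha,\bar\beta)]+2\zeta+2(\eta+5/n)$. Finally, $c(\pi;\bar\alpha,\bar\beta)\le c(\pi;\tilde\alpha,\tilde\beta)+\tilde\Delta$, and both $\mathbb E[\tilde\Delta]$ and $1/n$ are $O(\zeta)$. ∎

### Proof of Theorem 2

Define $Q_k(q)=q^k+2\sum_{j<k}q^j$, so that $Q_0=1$ and $Q_k=qQ_{k-1}+2$. For $u>0$ and $q=1+1/u$, let
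$$H(u)=\frac u{Q_g(q)}=\frac1{q^{g+1}+q^g-2},\qquad H(0)=0.$$
Then $H$ is a continuous increasing bijection of $[0,\infty)$ with $H(u)\le u$. If $u^*$ solves $\delta=(e^\varepsilon-1)H(u^*)$, then $\Phi=(1-\tau(1+2u^*))_+$.

We first show that $H$ is convex. This is clear for $g=0$. For $g\ge1$ and $q\ge1$, let $N\in\{0,\dots,g\}$ have probabilities proportional to the terms of $Q_g(q)$. Its mean increases with $q$, and equals $g^2/(2g+1)\ge(g-1)/2$ at $q=1$. Therefore
$$\frac{q^2Q_g''}{Q_g}=\mathbb E[N(N-1)]\le(g-1)\mathbb E N\le2(\mathbb E N)^2=2\Big(\frac{qQ_g'}{Q_g}\Big)^2.$$
So $F(v)=1/Q_g(1+v)$ is convex on $[0,\infty)$, and so is its perspective $H(u)=uF(1/u)$.

**Upper bound.** Let $\varepsilon_0=\varepsilon\sqrt{\log n/n}$ and $\varepsilon_1=\varepsilon-\varepsilon_0$. Let $\tau_1,u_1,q_1$ be the values of $\tau,u^*,q$ for $(\varepsilon_1,\delta,g)$, and put $d_1=\min\{1,\tau_1(1+2u_1)\}$.

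Flip each prediction with probability $(1-d_1)/2$. Take $Z=T/n_0$, where $T$ has mass function $f(j)=q_1^{g-|j|}/Q_g(q_1)$ on the integers $|j|\le g$. If $\delta=0$, take $T=0$.

Since $T$ is symmetric, it suffices to check privacy for the laws $P_y$ of $z+T$. We have
$$P_1(j)-e^{\varepsilon_1}P_0(j)=\frac{e^{\varepsilon_1}+1}2\Big[d_1\big(f(j-1)-f(j)\big)-\tau_1\big(f(j-1)+f(j)\big)\Big].$$
If $\delta=0$, this is never positive. Otherwise, two adjacent nonzero masses have absolute difference equal to $1/(1+2u_1)$ times their sum. The expression can thus be positive only at $j=g+1$, where it is at most $(e^{\varepsilon_1}+1)\tau_1u_1/Q_g(q_1)=\delta$. The reflection $j\mapsto1-j$ exchanges $P_0$ and $P_1$, which gives the other direction.

Rebalancing now yields an $(\varepsilon_1,\delta,2g/n,0)$-plan of cost at most $1-d_1+|\tilde\alpha-\tilde\beta|$. We have $u_1\ge u^*$, and concavity of $\tanh$ gives $\tau_1\ge\tau\varepsilon_1/\varepsilon$. Hence $1-d_1\le\Phi+\varepsilon_0/\varepsilon$. Since $\tau\le\min(1,\varepsilon/2)$, we also have $\zeta=O(\tau^{-1}\sqrt{(g+1)\log n/n})$. Proposition 1 and (3) complete the upper bound.

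**Lower bound.** Put
$$\xi=\frac{16}\tau\sqrt{\frac{(g+1)\log n}n}.$$
We prove $\mathbb E[\mathrm{err}]\ge\Phi-6\xi$ for independent uniform $y_i$. This suffices, because $\mathbb E|\bar\alpha-\bar\beta|\le n^{-1/2}\le\xi$. We may assume $\xi\le1$. Then $g/n\le\xi^2\tau^2/128$ and $\min(\xi,\tau)\ge\xi\tau\ge10/n$.

*Step 1: A correlation inequality.* Let
$$s_i=(-1)^{A_i}(2y_i-1),\qquad b_i=(-1)^{A_i}(2\hat y_i-1),$$
$$S=\sum_is_i,\qquad B=\sum_ib_i,\qquad d=\frac1n\sum_is_ib_i.$$
Then $d=1-\mathrm{err}$, and $B=nG(\hat y)$ is an even integer with $|B|\le2g$.

Let $\chi_i\in[-1,1]$ depend only on $(s_{-i},b_{-i})$. Applying (2) to its positive and negative parts gives
$$\mathbb E[\chi_i^+(s_i-\tau)]\le\frac\delta{e^\varepsilon+1},\qquad \mathbb E[\chi_i^-(-s_i-\tau)]\le\frac\delta{e^\varepsilon+1}.$$
Consequently,
$$\Lambda:=\frac1n\sum_i\big(\chi_is_i-\tau|\chi_i|\big)\quad\text{satisfies}\quad\mathbb E\Lambda\le\frac{2\delta}{e^\varepsilon+1}=2\tau H(u^*).\tag{4}$$

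*Step 2: The tests.* Let $d_0=\tau(1+2\xi)+\xi$. For real $v$ and $0\le k\le g$, define
$$u(v)=\max\Big\{\xi,\frac{v-\tau-\xi}{2\tau}\Big\},\qquad c_k(v)=\frac{Q_k(1+1/u(v))}{Q_g(1+1/u(v))},$$
$$J(v)=\exp\Big(-\frac{n\xi\tau}{32}(d_0+\xi-v)_+\Big).$$
Note that $0<c_0\le\dots\le c_g=1$. On odd integers set $\chi(\pm(2k+1);v)=\mp c_k(v)$, and take
$$\chi_i=\chi(B-b_i;d_{-i})\,J(d_{-i}),\qquad d_{-i}=d-s_ib_i/n.$$
This depends only on $(s_{-i},b_{-i})$, as required.

Since $0\le Q_k'/Q_k\le g/q$, the derivative of $\log c_k$ with respect to $u$ has absolute value at most $g/(u(u+1))\le g/\xi$. Moving $v$ by $1/n$ therefore changes $\log(c_kJ)$ by at most
$$\frac g{2\tau\xi n}+\frac{\xi\tau}{32}\le\frac{9\xi\tau}{256}.$$
So $\chi_i$ differs from $\chi(B-b_i;d)J(d)$ by a relative error of at most $\xi\tau/16$.

*Step 3: A pointwise bound on $\Lambda$.* Write $k=|B|/2$, $u=u(d)$, $q=1+1/u$ and $c_j=c_j(d)$. Then $|\chi(B\pm1;d)|\le c_k$. For $b=\pm1$, there are $(n+bB)/2$ indices with $b_i=b$, and their $s_i$ sum to $(S+bnd)/2$. Grouping the terms of $\Lambda$ in this way gives
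$$\Lambda\ge J(d)\Big[M-c_k\Big(\frac{\xi\tau}8+\frac{|S|+|B|}n\Big)\Big],\tag{5}$$
where
$$M=\begin{cases}(d-\tau)c_0,&k=0,\\[2pt] \frac d2(c_k-c_{k-1})-\frac\tau2(c_k+c_{k-1}),&k\ge1.\end{cases}$$

Suppose $d\ge d_0$, so that $d=\tau(1+2u)+\xi$. For $k=0$, we get $M=2\tau H(u)+\xi c_0$. For $k\ge1$, the recursion for $Q_k$ gives
$$M=\tau u(c_k-qc_{k-1})+\frac\xi2(c_k-c_{k-1})=2\tau H(u)+\frac\xi2(c_k-c_{k-1}).$$
Here $c_k-c_{k-1}\ge(1-1/q)c_k=c_k/(1+u)\ge\tau c_k$, because $\tau(1+u)\le d\le1$. In both cases $M\ge2\tau H(u)+\xi\tau c_k/2$. Since $|B|/n\le\xi\tau/64$, inequality (5) yields
$$\Lambda\ge2\tau J(d)H(u(d))\qquad\text{if } d\ge d_0\text{ and }|S|\le n\xi\tau/4.\tag{6}$$

*Step 4: Averaging.* Let $\kappa=e^{-n\xi^2\tau^2/32}=n^{-8(g+1)}$ and $U=(d-d_0-\xi)_+/(2\tau)$. We record three facts.

- If $d<d_0$, then $U=0$ and $|\chi_i|\le2J(d)\le2\kappa$, so $\Lambda\ge-4\kappa$.
- If $U>0$, then $J(d)=1$ and $u(d)\ge U$.
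- In all cases, $\Lambda\ge-2$ and $2\tau H(U)\le2\tau U\le1$.

Together with (6), they give
$$\Lambda\ge2\tau H(U)-4\kappa-3\cdot\mathbb 1[|S|>n\xi\tau/4].$$
By Hoeffding's inequality, the last event has probability at most $2\kappa$. Now (4) and Jensen's inequality give $2\tau H(\mathbb EU)\le2\tau H(u^*)+10\kappa$. Moreover,
$$2\tau H(\xi)\ge\tau(\xi/2)^{g+1}\ge10\,n^{-(g+2)}\ge10\kappa.$$
A convex function that vanishes at zero is superadditive, so $H(\mathbb EU)\le H(u^*)+H(\xi)\le H(u^*+\xi)$. Hence $\mathbb EU\le u^*+\xi$, and
$$\mathbb E d\le d_0+\xi+2\tau\,\mathbb EU\le\tau(1+2u^*)+6\xi.$$
Since $\mathrm{err}=1-d\ge0$, we conclude that $\mathbb E[\mathrm{err}]\ge\Phi-6\xi$. ∎

### Proof of Theorem 3

Write $L=\log(1/(\delta+\eta))$. With $w=e^{-1/\sigma_{a,b}}$, read as $0$ when $\sigma_{a,b}=0$, condition (1) is equivalent to
$$\pi_a(b|y)+w\,\pi_a(1-b|y)\le e^\varepsilon\big[\pi_a(b|y')+w\,\pi_a(1-b|y')\big].\tag{7}$$

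**Lower bound.** Let $\nu_{a,y,b}$ be the fraction of group $a$ with $(y_i,\hat y_i)=(y,b)$. Let $\hat t$ be $G(\hat y)/\gamma$ clipped to $[-1,1]$. Pass to a subsequence on which $\mathbb E[\mathrm{err}]$ tends to its lower limit and $(\nu,\hat t)$ converges in law. Let $(\nu^*,t)$ be any point in the support of the limit.

By the law of large numbers, $\nu^*_{a,y,b}=p_a(y)\pi_a(b|y)$ for some flip rule $\pi$. This rule is balanced because $G(\hat y)\to0$ in probability. The cost is a continuous function of $\nu$, with value $c(\pi;\alpha,\beta)$ at $\nu^*$. It therefore suffices to prove that $(t,\pi)$ satisfies (1).

Fix $a$ and $b$. If $p_a$ is a point mass, we can take $\pi_a$ independent of $y$, and (1) holds. Otherwise put $\Gamma=(-1)^{a+b}G(\hat y)$ and $t'=(-1)^{a+b}t$. Choose $\lambda>0$ with $\lambda\sigma_{a,b}<1$, and then $s>0$ with $\lambda x_a(1-t'+s)<1$. Define
$$\ell=\lambda n_a\gamma,\qquad\omega=\sqrt{n(\ell+1)},\qquad\psi(\nu)=\exp\big(-\omega(\|\nu-\nu^*\|_1-s)_+\big),$$
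$$\Psi=e^{\lambda n_a(\Gamma-\gamma)}\,\psi(\nu)\,\mathbb 1[|\Gamma|\le\gamma].$$
Since $\gamma\to0$, we have $\omega=o(n)$ and $\omega/(\ell+1)\to\infty$.

Consider the event $\{\|\nu-\nu^*\|_1<s,\ |\hat t-t|<s,\ |\Gamma|\le\gamma\}$. By the portmanteau theorem and $\eta\to0$, its probability is eventually at least some $p>0$. Thus $\mathbb E\Psi\ge p\,e^{-\ell(1-t'+s)}$. Let $\mathbb Q$ be the law with density $\Psi/\mathbb E\Psi$. Using $\ell/L\to\lambda x_a$ and $L\to\infty$, we obtain
$$\frac{\delta+\eta}{\mathbb E\Psi}\to0,\qquad\mathbb Q\big(\|\nu-\nu^*\|_1>2s\big)\le\frac{e^{-\omega s}}{\mathbb E\Psi}\to0.\tag{8}$$

For $i\in I_a$, the quantity $\Gamma_i=\Gamma-\mathbb 1[\hat y_i\ne b]/n_a$ does not depend on $\hat y_i$. Let $\nu^{(i)}$ be $\nu$ with the contribution of person $i$ removed, and put
$$f_i=e^{\lambda n_a\min(\Gamma_i-\gamma,\,0)}\,\psi(\nu^{(i)})\in[0,1].$$
On $\{|\Gamma|\le\gamma\}$, this equals $\Psi e^{-\lambda\mathbb 1[\hat y_i\ne b]}$ up to a factor between $e^{-\omega/n_a}$ and $e^{\omega/n_a}$. The complementary event has probability at most $\eta$.

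Apply (2) to $f_i$, average over $i\in I_a$, and divide by $\mathbb E\Psi$. By the first part of (8),
$$\frac{\mathbb E_{\mathbb Q}[\nu_{a,y,b}+e^{-\lambda}\nu_{a,y,1-b}]}{p_a(y)}\le e^\varepsilon\,\frac{\mathbb E_{\mathbb Q}[\nu_{a,y',b}+e^{-\lambda}\nu_{a,y',1-b}]}{p_a(y')}+o(1).$$
Let $n\to\infty$, using the second part of (8). Then let $s\downarrow0$, and finally $\lambda\uparrow1/\sigma_{a,b}$. The result is (7).

**Upper bound.** The minimum defining $V$ is attained, since the feasible set is compact and nonempty.

The function $V$ is also continuous. Indeed, mix a feasible rule with a fair coin, giving the coin weight $s$. This costs at most $2s$ and leaves slack $s(e^\varepsilon-1)/2$ in (1). The mixed rule therefore satisfies (1) for all nearby $(\varepsilon,x_0,x_1)$, and rebalancing it at nearby rates $(\alpha',\beta')$ costs $O(|\alpha-\alpha'|+|\beta-\beta'|)$. These estimates are uniform on compact parameter sets, so they apply in both directions.

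Let $\varepsilon_0=n^{-1/2}$, $\varepsilon_1=\varepsilon-\varepsilon_0$ and $\gamma'=\gamma-1/(2n_*)$. Define $L'$ by $2(1+e^\varepsilon)e^{-L'}=\max(\delta,\eta)$. Then $L'=L+O(1)$, and $x_a':=n_a\gamma'/L'\to x_a$. At each grid point take a minimizer $(t,\pi)$ for the parameters $(\varepsilon_1,x_0',x_1')$, and set
$$Z=\gamma'\Big(t+\frac{(1-t)E_1-(1+t)E_2}{L'}\Big),$$
with $E_1,E_2$ independent standard exponentials. If both are at most $L'$, then $|Z|\le\gamma'$. Hence $\mathbb P(|Z|>\gamma')\le2e^{-L'}$.

Fix $a$ and a Borel set $S$, and let $P_b=\mathbb P((-1)^ab/n_a-Z\in S)$. Put $w_b=e^{-1/\sigma_{a,b}}<1$, computed with $x_a'$. One of the two exponential terms of $Z$ has scale $\sigma_{a,b}/n_a$, and its magnitude exceeds $1/n_a$ with probability $w_b$. By memorylessness, conditionally on this event, $(-1)^a(1-b)/n_a-Z$ has the unconditional law of $(-1)^ab/n_a-Z$. So $P_{1-b}\ge w_bP_b$ for $b=0,1$.

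It follows that $(P_0,P_1)$ is a nonnegative combination of $(1,w_0)$ and $(w_1,1)$. For these two vectors, the inequality
$$\sum_b\pi_a(b|y)P_b\le e^{\varepsilon_1}\sum_b\pi_a(b|y')P_b$$
is exactly (7). By linearity it holds for $(P_0,P_1)$. Thus $(\pi,Z)$ is an $(\varepsilon_1,0,\gamma',2e^{-L'})$-plan.

If $\eta\ge\delta$, use this plan. Otherwise clip $Z$ to $[-\gamma',\gamma']$. Clipping changes each output law by at most $2e^{-L'}$ in total variation, so the result is an $(\varepsilon_1,\delta,\gamma',0)$-plan. In either case, Proposition 1 gives the required privacy and parity, together with
$$\mathbb E[\mathrm{err}]\le\mathbb E\big[V(\tilde\alpha,\tilde\beta;\varepsilon_1,x_0',x_1')\big]+o(1).$$
Since $(\tilde\alpha,\tilde\beta)\to(\alpha,\beta)$ in probability, and $V$ is bounded and continuous, the right side tends to $V(\alpha,\beta;\varepsilon,x_0,x_1)$. ∎

### Proof of Proposition 4

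*Unequal groups.* The stated rule is balanced and satisfies (1) with $t=0$. For the converse, take any feasible $(t,\pi)$. Exchanging the labels $0$ and $1$ replaces $t$ by $-t$, so we may assume $t\ge0$.

Let $c_a$ be the cost in group $a$, and let $\frac12+s$ be the common acceptance rate. Then $\pi_a(1|0)=c_a+s$ and $\pi_a(0|1)=c_a-s$, so $c_a\ge|s|$. Apply (1) with $b=y=a$ and $y'=1-a$. Since $\sigma_{a,a}\le x_a$, we get
$$c_a\ge\frac1{e^\varepsilon+1}-\tau\varphi(x_a)+(-1)^a\tau s.$$
If both $\rho(x_0)$ and $\rho(x_1)$ are positive, add these two inequalities. If only $\rho(x_a)$ is positive, add its inequality to $c_{1-a}\ge|s|$. If neither is positive, there is nothing to prove. In each case $c_0+c_1\ge\rho(x_0)+\rho(x_1)$.

*Unfair base classifiers.* A balanced rule has cost
$$\Delta+2(1-\alpha)\pi_0(1|0)+2\beta\,\pi_1(0|1).$$
This equals $\Delta$ exactly when $\pi_0(1|0)=\pi_1(0|1)=0$. For such a rule, put $v_0=\pi_0(1|1)$ and $v_1=\pi_1(0|0)$. Balance reads $\alpha v_0+(1-\beta)v_1=1$. The nontrivial conditions in (1) are
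$$v_a\le(e^\varepsilon-1)\varphi((1+t)x),\qquad1-e^\varepsilon(1-v_a)\le(e^\varepsilon-1)\varphi((1-t)x),\qquad a=0,1.$$
Both left sides increase with $v_a$. Balance forces $\max(v_0,v_1)\ge1/(1+\Delta)$, with equality when $v_0=v_1$. So the system is feasible if and only if it is feasible with $v_0=v_1=1/(1+\Delta)$.

Inverting $\varphi$, the two conditions become
$$(1+t)x\ge\frac1{\log(e^\varepsilon+(e^\varepsilon-1)\Delta)},\qquad(1-t)x\ge\frac1{\varepsilon-\log(1-(e^\varepsilon-1)\Delta)},$$
where the second is vacuous if $(e^\varepsilon-1)\Delta\ge1$. A suitable $t\in[-1,1]$ exists exactly when $x\ge x^*(\Delta)$. ∎
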